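# The least dimension of a system of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many lower level variables a mathematical program with a system of equilibrium constraints needs when its objective involves only $n$ of them. The systems satisfy Lin's existence hypotheses, and the upper level variable ranges freely over an $m$-dimensional cube. For every $n\ge3$ and every $N>n$ other than $5$ and $9$, we construct, for suitable $m$, a cubic system in $N$ variables which has no reformulation in fewer variables, even approximately. The two exceptions are necessary. If the projected feasible set is semialgebraic, then $\max\{n,m+1\}$ variables suffice, and this bound is attained for infinitely many $(m,n)$. For such sets, all auxiliary variables can always be eliminated if and only if $n\le2$, or $m<n$, or $m=n\in\{4,8\}$.

**Keywords** Mathematical program with system of equilibrium constraints · Auxiliary variable · Lower bound · Steenrod square · Hopf invariant

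## 1 Introduction

Let $X=[-1,1]^m$, $m\ge1$, and let $I$ be a finite set. For $i\in I$, let $Y_i\subseteq\mathbb R^{N_i}$ be nonempty and convex. Put $Y=\prod_{i\in I}Y_i\subseteq\mathbb R^N$, where $N=\sum_iN_i$. Suppose that $T_i:X\multimap Y_i$ and $f_i:X\times Y\times Y_i\to\mathbb R$ satisfy:

- (A1) $T_i$ is continuous, and its values are nonempty, compact and convex;
- (A2) $f_i$ is upper semicontinuous (u.s.c.), and quasi-convex in its last argument;
- (A3) $f_i(x,y,y_i)\ge0$ on $X\times Y$.

We call these data a *system of dimension $N$*. Its feasible set is
$$H=\{(x,y)\in X\times Y:\ y_i\in T_i(x),\ f_i(x,y,v_i)\ge0\text{ for all }v_i\in T_i(x),\ i\in I\}.$$
Minimization over $H$ is the type II program (2) of Lin [13]. Lin proved that it is solvable for every lower semicontinuous objective, with no restriction on the size of $I$.

Write $y=(w,z)\in\mathbb R^n\times\mathbb R^{N-n}$, $n\ge1$, and suppose that the objective does not involve the *auxiliary variables* $z$. The program is then
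$$\min h(x,w),\qquad (x,w)\in R=\{(x,w):(x,w,z)\in H\text{ for some }z\}.\tag{1}$$
We call $R$ the *outcome set* of the system. Two systems have the same optimal value for every continuous $h(x,w)$ exactly when their outcome sets agree. For compact $R\subseteq X\times\mathbb R^n$, let
$$\nu(R)=\text{the least dimension of a system with outcome set }R,$$
with $\nu(R)=\infty$ if there is none. Thus $\nu(R)=n$ means that all auxiliary variables can be eliminated. No additional upper level constraint $g(x,y)\ge0$ is allowed, since one such constraint can describe any compact set.

The functions $f_i$ may be nonsmooth, degenerate and even discontinuous. One might therefore expect that every outcome set has $\nu(R)=n$, so that Lin's theorem for large systems would reduce to the case of $n$ scalar constraints. We determine how far such a reduction is possible. For example, consider
$$z^3-z=x_1,\qquad w=(z^2,zx_2,\dots,zx_n),\qquad x\in[-1,1]^n.\tag{2}$$
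We show that $z$ can be eliminated from (2) if and only if $n\in\{1,2,4,8\}$.

Our main result, Theorem 3.1, concerns a version of (2) with $z\in\mathbb R^k$. If $n\ge3$ and $n+k\notin\{5,9\}$, none of its $k$ auxiliary variables can be saved. In particular, $\nu$ is unbounded already for $n=3$. Section 4 gives the complementary upper bounds.

Earlier work on auxiliary variables in equilibrium models mainly shows what they can represent. Basu, Ryan and Sankaranarayanan [4] describe the projections of linear bilevel and complementarity feasible sets. Levy [12] realizes the fixed point correspondences of semialgebraic functions as projections of Nash equilibrium correspondences. Aussel, Salas and Schmidt [3] reduce optimistic problems with several followers to one follower, using copied variables and coupling constraints. The known necessary conditions include Browder's theorem [5], the spanning property (see Simon, Spież and Toruńczyk [14]) and Dold's fibrewise index [8]. These are unaffected by adding variables, so they cannot bound their number. We know of no earlier example with $n<\nu(R)<\infty$. The quantity $\nu$ is analogous to the extension complexity of a polytope [16].

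Our tools are topological. The passage from zero sets to maps into spheres, and the use of the stable range, are as in Franek and Krčál [9]. Example (2) is a polynomial form of Whitney's immersion with one double point [15]. That double points obstruct desuspension is a known principle; see Crabb and Ranicki [7]. The exceptional dimensions come from Adams' theorem [1].

## 2 Preliminaries

We write $D^n$ for the closed unit ball, $S^{n-1}$ for its boundary, and $\Sigma$, $\Omega$, $*$ for suspension, loop space and join. By convention $C*S^{-1}=C$. We identify $S^{n-1}*S^{k-1}$ with $S^{n+k-1}$ by $[a,\theta,\beta]\mapsto(a\cos\theta,\beta\sin\theta)$, $0\le\theta\le\pi/2$. Standard facts of algebraic topology can be found in [10].

If $N$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Hurwitz–Radon number is $\rho(N)=8a+2^b$. For $k\le\rho(N)$, the Hurwitz–Radon theorem gives a linear map $v\mapsto M(v)$ from $\mathbb R^k$ to the $N\times N$ matrices such that $M(v)$ is orthogonal when $|v|=1$.

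We use the next two results without proof.

**Theorem 2.1** (Lin [13, Lemma 4.3 and the proofs of Theorems 4.1, 4.2]) *The feasible set of a system is compact and projects onto $X$.*

**Theorem 2.2** (Adams [1, Theorem 4.6.1]) *Let $p\ge16$ be a power of $2$. If $u\in H^d(K;\mathbb Z_2)$ satisfies $Sq^iu=0$ for $0<i<p$, then*
$$Sq^pu\in\sum_{0<a<p}Sq^aH^{d+p-a}(K;\mathbb Z_2).$$

**Definition 2.1** A continuous map $F:X\times\mathbb R^N\to\mathbb R^N$ is *admissible* if $F(x,y)-y$ is bounded.

**Lemma 2.1**

1. *The feasible sets of systems of dimension $N$ are exactly the zero sets of admissible maps on $X\times\mathbb R^N$.*
2. *An outcome set $R$ is the outcome set of a system of each dimension $N\ge\nu(R)$.*
3. *If $R\subseteq R'$ are compact, then $\nu(R')\le\nu(R)$.*

*Proof* (1) Let $F$ be admissible, with $|F(x,y)-y|<L$. For $1\le i\le N$ put
$$Y_i=T_i(x)=[-L,L],\qquad f_i(x,y,v_i)=F_i(x,y)(v_i-y_i).\tag{3}$$
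We have $F_i>0$ when $y_i=L$ and $F_i<0$ when $y_i=-L$. So every feasible $y$ is interior to the box, and the feasible points are exactly the zeros of $F$.

Conversely, take a system. Put $T=\prod_iT_i$ and let $W$ be its graph, which is compact. By (A1), the nearest point $P(x,y)$ of $T(x)$ to $y$ is continuous in $(x,y)$.

For $(x^0,y^0)\in W\setminus H$, choose $i$ and $v\in T_i(x^0)$ with $f_i(x^0,y^0,v)<0$. If $s(x)$ is the nearest point of $T_i(x)$ to $v$, then $f_i(x,y,s(x))<0$ near $(x^0,y^0)$. Hence there are a locally finite partition of unity $\{\varphi_j\}$ on $W\setminus H$, indices $i(j)$ and continuous selections $s_j$ of $T_{i(j)}$ such that $f_{i(j)}(x,y,s_j(x))<0$ whenever $\varphi_j(x,y)>0$. Define
$$G_i(x,y)=\sum_{j:\,i(j)=i}\varphi_j(x,y)\,(y_i-s_j(x)).$$
At each point of $W\setminus H$, some $i$ has positive total weight. For this $i$ we have $G_i\ne0$, since otherwise quasi-convexity would give $f_i(x,y,y_i)<0$.

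Put $b(x,y)=y-\min\{1,\operatorname{dist}((x,y),H)\}\,G(x,y)$ on $W\setminus H$, and $b(x,y)=y$ on $H$. Since $G$ is bounded, $b$ is continuous. Moreover $b(x,y)\in T(x)$, and $b(x,y)=y$ only on $H$. Thus $F(x,y)=y-b(x,P(x,y))$ is admissible and has zero set $H$.

(2) Replace $F(x,y)$ by $(F(x,y),z')$, where $z'$ is a new variable.

(3) Suppose that the zero set of $F$ projects onto $R$. Multiply $F$ by $\min\{1,\operatorname{dist}(\cdot,R'\times\{0\})\}$. The product is admissible, and its zero set projects onto $R'$. ∎

For compact $R\subseteq X\times\mathbb R^n$, let $C=(X\times\mathbb R^n)\setminus R$. Choose $r$ with $|w|<r$ on $R$, and define
$$\iota:S^{n-1}\to C,\qquad\iota(a)=(0,ra).$$
The homotopy class of $\iota$ does not change if $r$ is increased or $0$ is replaced by another point of $X$.

**Lemma 2.2**

1. *If $k\ge0$ and $\nu(R)\le n+k$, there is a continuous $\Phi:C*S^{k-1}\to S^{n+k-1}$ with $\Phi\circ(\iota*\mathrm{id})\simeq\mathrm{id}$.*
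2. *If there is a continuous $\gamma:C\to S^{n-1}$ with $\gamma\circ\iota\simeq\mathrm{id}$, then $\nu(R)=n$.*

*Proof* (1) By Lemma 2.1, some admissible $F$ on $X\times\mathbb R^n\times\mathbb R^k$ has no zero in $C\times\mathbb R^k$. Put
$$\Phi[c,\theta,\beta]=\frac{F(c,\beta\tan\theta)}{|F(c,\beta\tan\theta)|}\quad(\theta<\pi/2),\qquad\Phi[c,\pi/2,\beta]=(0,\beta).$$
For $k=0$ this means $\Phi=F/|F|$. The map $\Phi$ is continuous because $\cos\theta\,F(c,\beta\tan\theta)\to(0,\beta)$ locally uniformly as $\theta\to\pi/2$.

We may take $r>\sup|F(x,y)-y|$. Then the linear homotopy from $F(x,y)$ to $y$ has no zero with $|w|=r$. It deforms $\Phi\circ(\iota*\mathrm{id})$ to the normalization of $(ra\cos\theta,\beta\sin\theta)$, which is homotopic to the identity.

(2) Since $\iota$ is not null-homotopic, $R\neq\emptyset$. On $X\times rS^{n-1}$, the map $\gamma$ is homotopic to $w/|w|$. Insert this homotopy in the shell $r\le|w|\le r+1$. This gives $\gamma':C\to S^{n-1}$ equal to $w/|w|$ for $|w|\ge r+1$. The map which equals $\operatorname{dist}(\cdot,R)\,\gamma'$ on $C$ and $0$ on $R$ is admissible, and its zero set is $R$. ∎

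## 3 Systems of equilibrium constraints which cannot be reduced

This section concerns the equations
$$(1+|z|^2)z=2A(x)z+\xi(x),\qquad w=(|z|^2,\,B(x)z).\tag{4}$$
Here $z\in\mathbb R^k$, $w\in\mathbb R\times\mathbb R^{n-1}$, and $A$, $\xi$, $B$ are continuous maps from $X$ to $\mathbb R^{k\times k}$, $\mathbb R^k$, $\mathbb R^{(n-1)\times k}$. Let $R(A,\xi,B)$ be the set of $(x,w)$ for which (4) has a solution $z$.

The map $b(x,z)=(2A(x)z+\xi(x))/(1+|z|^2)$ is bounded. Hence (4) describes the zeros of the admissible map
$$F(x,w,z)=\big(w-(|b|^2,B(x)b),\ z-b\big).$$
So $R(A,\xi,B)$ is an outcome set with $\nu\le n+k$.

The lower bound uses only a special family of coefficients. Let
$$E=(S^{k-1}\times[-1,1]\times D^{n-1})/\pm,\qquad[v,s,u]=[-v,-s,-u].$$
This is a disc bundle in $n\mathcal L$, the sum of $n$ copies of the tautological line bundle $\mathcal L$ over $\mathbb RP^{k-1}$. When $E$ is embedded in $X$, we require
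$$A=vv^{\mathsf T},\qquad\xi=sv,\qquad B=uv^{\mathsf T}\qquad\text{at each }[v,s,u]\in E.\tag{5}$$

We begin with two lemmas.

**Lemma 3.1** *The space $E$ embeds in $[-1,1]^m$ in each of the following cases:*

1. *$m\ge n+2k-2$;*
2. *$m\ge n+k-1$ and $k\le\min\{n,\rho(n+k)\}$.*

*Proof* By the tubular neighborhood theorem, it suffices to embed $\mathbb RP^{k-1}$ smoothly in $\mathbb R^m$ with a normal bundle $Q$ that contains $n\mathcal L$. In each case we may take the least allowed $m$. Then $m\ge2k-1$, so a smooth embedding exists.

In case (1), $Q$ has rank $n+k-1$. The bundle of injective linear maps $n\mathcal L\to Q$ has $(k-2)$-connected fibres and a base of dimension $k-1$. It therefore has a section.

In case (2), $Q$ has rank $n$. The tangent bundle of $\mathbb RP^{k-1}$ plus a trivial line is $k\mathcal L$, so $Q\oplus k\mathcal L$ is trivial. The bundle $(n+k)\mathcal L$ is also trivial, by the map $[v,y]\mapsto([v],M(v)y)$. Hence $Q$ and $n\mathcal L$ are stably isomorphic. Their rank exceeds the dimension of the base, so they are isomorphic. ∎

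For a line $\ell\in\mathbb RP^q$, let $J_\ell$ be the reflection of $\mathbb R^{q+1}$ in $\ell^\perp$. The next lemma expresses the failure of the Kahn–Priddy map [11] to desuspend. It belongs to classical homotopy theory (see also [6]), and we prove the form that we need.

**Lemma 3.2** *Let $q\ge2$ and let $g:\mathbb RP^q\times S^q\to S^q$ be continuous. Suppose that*

1. *for some projective line $\Lambda\subseteq\mathbb RP^q$, the restriction of $g$ to $\Lambda\times S^q$ is homotopic to $(\ell,a)\mapsto J_\ell a$;*
2. *for some $a_0\in S^q$, the map $g(\cdot,a_0)$ is null-homotopic.*

*Then $q\in\{3,7\}$.*

*Proof* All cohomology has coefficients in $\mathbb Z_2$. The reduced cohomology of $\Sigma\mathbb RP^q$ has a basis $\eta_1,\dots,\eta_q$ with $\deg\eta_i=i+1$. Products of these classes vanish, and $Sq^a\eta_i=\binom ia\eta_{i+a}$, where $\eta_j=0$ for $j>q$.

By (1) and connectedness, every $g(\ell,\cdot)$ has degree $-1$. So $g$ is the clutching function of a spherical fibration $\zeta$ over $\Sigma\mathbb RP^q$ with fibre $S^q$. Let $\zeta_0$ be the one clutched by $J$. We write $\omega_i$ for Stiefel–Whitney classes.

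The two fibrations are equivalent over $\Sigma\Lambda$, and restriction to $\Sigma\Lambda$ is injective on $H^2$. Thus $\omega_2(\zeta)=\omega_2(\zeta_0)$.

The top class $\omega_{q+1}(\zeta)$ is the transgression of the generator of $H^q(S^q)$. It equals the suspension of the pullback of this generator by $g(\cdot,a_0)$, so it vanishes by (2). On the other hand, $\ell\mapsto J_\ell a_0$ is a homeomorphism over $S^q\setminus\{a_0\}$ and so has degree one mod $2$. Hence $\omega_{q+1}(\zeta_0)=\eta_q$.

By the Whitney formula, the fibrewise join $\zeta*\zeta_0$ has $\omega_1=\omega_2=0$ and $\omega_{q+1}=\eta_q$. Let $\mu$ be its Thom class, and let $p$ be the least positive index with $\omega_p\ne0$. Then $3\le p\le q+1$ and
$$Sq^i\mu=0\quad(0<i<p),\qquad Sq^p\mu=\eta_{p-1}\mu,\qquad Sq^a(\eta_i\mu)=\tbinom ia\eta_{i+a}\mu.$$
In particular $Sq^p$ is indecomposable. So $p$ is a power of $2$, and $4$ divides $p$.

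If $p\le q$, then $Sq^1Sq^p\mu=\eta_p\mu\ne0$. But the Adem relations give
$$Sq^1Sq^p=Sq^{p+1}=Sq^2Sq^{p-1}+Sq^pSq^1,$$
and the right side annihilates $\mu$. Therefore $p=q+1$.

Suppose that $p\ge16$. By Theorem 2.2, $\eta_q\mu$ is a sum of classes $Sq^a(\eta_{q-a}\mu)$ with $0<a<q$. Since $q+1$ is a power of $2$, the binary digits of $a$ and $q-a$ are complementary, so $\binom{q-a}a$ is even. All these classes vanish, a contradiction. Hence $p\in\{4,8\}$. ∎

**Theorem 3.1** *Let $n\ge3$, $k\ge1$ and $n+k\notin\{5,9\}$. Suppose that $E$ is embedded in $X$ and that $A,\xi,B$ satisfy (5). Then $R=R(A,\xi,B)$ has*
$$\nu(R)=n+k.$$
*Moreover, $R$ has an open neighborhood $U$ in $X\times\mathbb R^n$ such that $\nu(R')\ge n+k$ for every outcome set $R'\subseteq U$.*

*Proof* At $x=[v,s,u]\in E$, the first equation of (4) forces $z=\tau v$ with $\tau^3-\tau=s$. The fibre of $R$ over this point is therefore
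$$\{(\tau^2,\tau u):\ \tau^3-\tau=s\}.\tag{6}$$
Fix $r\ge2$ with $|w|<r$ on $R$, and put $q=n+k-2$. We construct a continuous map
$$\Theta:\mathbb RP^q\times S^{n-1}\to(X\times\mathbb R^n)\setminus R.$$

Write $\mathbb R^{q+1}=\mathbb R^{n-1}\times\mathbb R^k$. Every line $\ell$ is spanned by a vector
$$\Big(\tfrac\lambda3\,u,\ \sqrt{1-\lambda^2/9}\;v\Big),\qquad u\in S^{n-2},\quad v\in S^{k-1},\quad0\le\lambda\le3.$$
A continuous formula in $(u,v,\lambda)$ defines a map on $\mathbb RP^q$ if it is invariant under $(u,v)\mapsto(-u,-v)$, independent of $u$ at $\lambda=0$, and independent of $v$ at $\lambda=3$. For $a=(a_1,a')\in S^{n-1}\subseteq\mathbb R\times\mathbb R^{n-1}$, put
$$\sigma=\langle a',u\rangle,\qquad a''=a'-\sigma u.$$

*For $0\le\lambda\le1$*, let
$$\Theta(\ell,a)=([v,0,\lambda u],\ a/2).$$
By (6), the fibre of $R$ here consists of $0$ and $(1,\pm\lambda u)$. So $\Theta$ avoids $R$.

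*For $1\le\lambda\le2$*, let
$$\Theta(\ell,a)=\big([v,\sigma s,u],\ (\kappa\sigma^2t^2+ca_1,\ \sigma tu+ca'')\big).$$
As $\lambda$ increases, the parameters $(s,t,\kappa,c)$ run along the polygonal path with the following vertices.

| | $P_0$ | $P_1$ | $P_2$ | $P_3$ | $P_4$ | $P_5$ |
|---|---|---|---|---|---|---|
| $s$ | $0$ | $0$ | $1$ | $1$ | $0$ | $0$ |
| $t$ | $1/2$ | $1/2$ | $1/2$ | $-r$ | $-r$ | $-r$ |
| $\kappa$ | $0$ | $1$ | $1$ | $1$ | $1$ | $0$ |
| $c$ | $1/2$ | $1/2$ | $r$ | $r$ | $r$ | $r$ |

Suppose that such a point lies in $R$. Since $a''\perp u$ and $c>0$, (6) gives $\tau=\sigma t$ and
$$a''=0,\qquad(\sigma t)^3-\sigma t=\sigma s,\qquad ca_1=(1-\kappa)\sigma^2t^2.\tag{7}$$

Between $P_1$ and $P_4$ we have $\kappa=1$. Then (7) gives $a_1=0$, hence $\sigma=\pm1$ and $s=t^3-t$. But $s>t^3-t$ on these three segments. Indeed, $t^3-t$ is negative at $t=1/2$ and at $t=-r$, and it is less than $1$ for all $t\le1/2$.

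On the first and last segments $s=0$, so $\sigma t\in\{0,\pm1\}$. If $\sigma t=0$, then (7) gives $a=0$, which is impossible. The case $|\sigma t|=1$ cannot occur on the first segment, where $t=1/2$. On the last segment it gives $|\sigma|=1/r$ and $c|a_1|=\sqrt{r^2-1}>1$, contrary to (7). So $\Theta$ again avoids $R$.

*For $2\le\lambda\le3$*, let
$$\Theta(\ell,a)=\big((3-\lambda)[v,0,u],\ r(a_1,\,a'-2\sigma u)\big),$$
where the scalar multiple is taken in $X\subseteq\mathbb R^m$. This avoids $R$ because $|w|=r$.

The three formulas agree at $\lambda=1$ and $\lambda=2$. Replacing $(u,v)$ by $(-u,-v)$ changes the sign of $\sigma$ and leaves each formula unchanged. The conditions at $\lambda=0$ and $\lambda=3$ also hold. Thus $\Theta$ is well defined and continuous.

For $a_0=(-1,0)$, the map $\Theta(\cdot,a_0)$ takes its values in the compact convex set
$$K=X\times[-r,-\tfrac12]\times\{0\}.$$
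This set misses $R$, since $w_1\ge0$ on $R$. Therefore
$$U=\{(x,w):|w|<r\}\setminus(K\cup\operatorname{im}\Theta)$$
is an open neighborhood of $R$.

Suppose that $R'\subseteq U$ is an outcome set with $\nu(R')\le n+k-1$. Its complement $C'$ contains $K$ and $\operatorname{im}\Theta$. Lemma 2.2 gives $\Phi:C'*S^{k-2}\to S^q$ with $\Phi\circ(\iota*\mathrm{id})\simeq\mathrm{id}$. Define
$$g(\ell,\cdot)=\Phi\circ(\Theta(\ell,\cdot)*\mathrm{id}):\ S^{n-1}*S^{k-2}=S^q\to S^q.$$
We order the coordinates of $S^q$ so that those of $a'$ come first.

The lines with $\lambda=3$ form a copy of $\mathbb RP^{n-2}$, which contains a projective line because $n\ge3$. For these lines $\Theta(\ell,\cdot)*\mathrm{id}=(\iota*\mathrm{id})\circ J_\ell$. So condition (1) of Lemma 3.2 holds. Condition (2) holds because $g(\cdot,a_0)$ factors through $K$. Hence $q\in\{3,7\}$, that is, $n+k\in\{5,9\}$, a contradiction.

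This proves the second assertion. Taking $R'=R$ gives the first. ∎

**Corollary 3.1** *Let $n\ge3$, $k\ge1$ and $n+k\notin\{5,9\}$, and let $m$ satisfy either condition of Lemma 3.1. Then there are polynomial maps $A,\xi,B$ on $[-1,1]^m$ with $\nu(R(A,\xi,B))=n+k$. There is also a finite union of polytopes in $X\times\mathbb R^n$ with $\nu=n+k$.*

*Proof* Embed $E$ in $X$, extend (5) by Tietze's theorem, and take $R$ and $U$ from Theorem 3.1. The solutions of (4) are bounded in terms of the sup norms of the coefficients. By compactness, all sufficiently close polynomial approximations of the coefficients give outcome sets inside $U$. These sets have $\nu=n+k$.

For the last assertion, choose a finite union of boxes $R'$ with $R\subseteq R'\subseteq U$, and apply Lemma 2.1(3). ∎

The lower bound persists under more general reformulations.

**Corollary 3.2** *Let $R$ and $U$ be as in Theorem 3.1.*

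1. *Let $H$ be the feasible set of a system of dimension $N$, and let $p:H\to\mathbb R^n$ be continuous. If $(x,p(x,y))\in U$ for all $(x,y)\in H$, then $N\ge k$.*
2. *Let $N\ge n$, and let $G:X\times\mathbb R^N\multimap\mathbb R^N$ be u.s.c., with nonempty compact convex values and bounded range. If $\{(x,y):y\in G(x,y)\}$ projects into $U$, then $N\ge n+k$.*

*Proof* (1) Let $H$ be the zero set of an admissible $F$, and extend $p$ to a bounded continuous map. Then $(w-p(x,y),F(x,y))$ is admissible in dimension $n+N$, and its outcome set lies in $U$.

(2) By the approximate selection theorem [2], there are uniformly bounded continuous maps $b_\varepsilon$ whose graphs lie within $\varepsilon$ of the graph of $G$. As $\varepsilon\to0$, their fixed points accumulate only at fixed points of $G$. So for small $\varepsilon$ the outcome set of $y-b_\varepsilon(x,y)$ lies in $U$. ∎

The next corollary shows that the infinite index sets allowed in [13] can be necessary, even when the objective involves only three lower level variables.

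**Corollary 3.3** *Let $X$ be the Hilbert cube. There is a countable system of scalar variational inequalities satisfying (A1)–(A3) whose outcome set in $X\times\mathbb R^3$ is not the outcome set of any finite-dimensional system over $X$.*

*Proof* For $n=3$ and each $k\ge7$, take equations (4) from Corollary 3.1 over a cube $X_k$. Write them as $z^k=b_k(x^k,z^k)$, $w=p_k(x^k,z^k)$, with $b_k$ and $p_k$ bounded and continuous. Rescaling $w$ does not change $\nu$, so we may assume $|p_k|\le2^{-k}$.

Write $X=[0,1]\times\prod_kX_k$, with first coordinate $x_0$. Choose continuous $\chi_k:[0,1]\to[0,1]$ with $\chi_k(1/k)=1$ and $\chi_k(1/j)=0$ for $j\ne k$. As in (3), the equations
$$z^k=b_k(x^k,z^k)\quad(k\ge7),\qquad w=\sum_k\chi_k(x_0)\,p_k(x^k,z^k)$$
form a countable system of scalar variational inequalities.

Suppose that a system of finite dimension $N$ has the same outcome set. Restrict it to $x_0=1/k$ and $x^j=0$ for $j\ne k$. Each equation for $z^j$ is solvable, so we obtain the outcome set of the $k$th example. Hence $N\ge k+3$ for every $k\ge7$, which is impossible. ∎

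## 4 Systems of equilibrium constraints which can be reduced

We now show that the restrictions $n\ge3$ and $n+k\notin\{5,9\}$ in Theorem 3.1 are necessary, and we bound $\nu$ in terms of $m$. The first lemma removes one variable.

**Lemma 4.1** *Let $N\ge3$, and let $R\subseteq X\times\mathbb R^N$ be compact with $\nu(R)\le N+1$. Then $\nu(R)=N$ in each of the following cases:*

1. *$N\in\{4,8\}$;*
2. *$N\ge m+1$ and $R$ is semialgebraic.*

*Proof* Lemma 2.2 gives $\Phi:\Sigma C\to S^N$ such that $\Phi\circ\Sigma\iota$ has degree one. By adjunction we obtain $\gamma:C\to\Omega S^N$ such that $\gamma\circ\iota$ generates $\pi_{N-1}(\Omega S^N)\cong\mathbb Z$.

(1) The connecting map $\Omega S^N\to S^{N-1}$ of the Hopf fibration $S^{N-1}\to S^{2N-1}\to S^N$ is an isomorphism on $\pi_{N-1}$. Compose $\gamma$ with this map, and with a reflection if necessary. Then Lemma 2.2(2) applies.

(2) Let $R'$ be the union of the components of $R$ that meet $\partial X\times\mathbb R^N$, and put $R''=R\setminus R'$. Both sets are compact and semialgebraic. Let $C'$ and $C''$ be their complements in $Z=X\times\mathbb R^N$. We place $\iota$ over a point $x_0\in\partial X$.

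We first replace $R$ by $R'$. The open sets $C'$ and $C''$ cover $Z$ and meet in $C$. Hence the inclusion of mapping cones
$$M=C''\cup\operatorname{cone}(C)\longrightarrow Z\cup\operatorname{cone}(C')$$
is a homotopy equivalence. Collapsing the contractible space $Z$ gives a homotopy equivalence $e:M\to\Sigma C'$. It factors through the map $\pi:M\to\Sigma C$ which collapses $C''$.

The disc $\{x_0\}\times rD^N$ lies in $C''$. Together with the cone on $\iota$, it forms a sphere in $M$ which both $\pi$ and $e$ carry to $\Sigma\iota$, up to homotopy. Composing $\Phi\circ\pi$ with a homotopy inverse of $e$, we obtain a map $\Sigma C'\to S^N$ of degree one on $\Sigma\iota$. Let $\gamma':C'\to\Omega S^N$ be its adjoint.

Next put $d=m+N$, and regard $S^d$ as the one-point compactification of $(\operatorname{int}X)\times\mathbb R^N$. The manifold with boundary $C'$ is homotopy equivalent to its interior $S^d\setminus R^+$, where
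$$R^+=R'/\big(R'\cap(\partial X\times\mathbb R^N)\big).$$
By semialgebraic triangulation, $R^+$ is a finite complex. It is connected by the choice of $R'$. Alexander duality gives
$$\tilde H_i(C';\mathbb Z)\cong\tilde H^{d-1-i}(R^+;\mathbb Z).$$
This group is zero for $i\ge d-1$ and free for $i=d-2$. So $H^i(C';G)=0$ for all $i\ge d-1$ and every abelian group $G$.

The obstructions to deforming $\gamma'$ into $S^{N-1}\subseteq\Omega S^N$ lie in the groups
$$H^i\big(C';\pi_i(\Omega S^N,S^{N-1})\big).$$
The coefficients are constant because $N\ge3$. By Freudenthal's theorem they vanish for $i\le2N-3$. For $i\ge2N-2$ the cohomology vanishes, since $2N-2\ge d-1$.

We thus obtain a map $C'\to S^{N-1}$ of degree $\pm1$ on $\iota$. After a reflection if necessary, Lemma 2.2(2) gives $\nu(R')=N$. Lemma 2.1(3) then gives $\nu(R)=N$. ∎

**Theorem 4.1** *Let $R\subseteq[-1,1]^m\times\mathbb R^n$ be an outcome set.*

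1. *If $n\le2$, or if every fibre $R_x=\{w:(x,w)\in R\}$ is convex, then $\nu(R)=n$.*
2. *If $\nu(R)>n$, then $\nu(R)\notin\{5,9\}$.*
3. *If $R$ is semialgebraic, then $\nu(R)\le\max\{n,m+1\}$.*

*Proof* (1) Lemma 2.2(1) and the suspension isomorphism give a class in $\tilde H^{n-1}(C;\mathbb Z)$ which $\iota$ pulls back to a generator. If $n=2$, this class is represented by a map $C\to S^1$. If $n=1$, the two points of $\iota(S^0)$ lie in different path components of the locally path connected space $C$, so a continuous map $C\to S^0$ separates them. In both cases Lemma 2.2(2) applies.

Now suppose that the fibres are convex. They are nonempty by Theorem 2.1. For $(x,w)\in C$, consider the vectors $e$ with $\langle e,w-w'\rangle>0$ for all $w'\in R_x$. They form a nonempty convex set which omits $0$. Since $R$ is compact, each such $e$ has the same property at all nearby points. A partition of unity therefore gives a continuous choice $e(x,w)$.

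Fix $w'\in R_0$. The inequality $\langle e(0,ra),ra-w'\rangle>0$ shows that $(e/|e|)\circ\iota\simeq\mathrm{id}$. So Lemma 2.2(2) applies again.

(2), (3) By (1) we may assume $n\ge3$. Suppose that $\nu(R)=N+1$ with $N\ge n$, and take a system of this dimension with outcome set $R$. For large $L$, the set
$$R_1=R\times[-L,L]^{N-n}$$
contains the projection of its feasible set to $X\times\mathbb R^N$. Thus $\nu(R_1)\le N+1$ by Lemma 2.1(3).

If $N\in\{4,8\}$, or if $R$ is semialgebraic and $N\ge m+1$, Lemma 4.1 gives $\nu(R_1)=N$. Since $R_1$ projects onto $R$, we get $\nu(R)\le N$, a contradiction. ∎

**Remark** Under the type I hypotheses of [13, Corollary 3.3], the fibres of the feasible set are convex. By Theorem 4.1(1), a finite-dimensional system of that kind can always be replaced by a type II system without auxiliary variables. Theorem 3.1 shows that general type II systems behave differently.

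Let $\alpha(m,n)$ be the largest value of $\nu(R)-n$ over semialgebraic outcome sets $R\subseteq[-1,1]^m\times\mathbb R^n$. It is the number of auxiliary variables needed in the worst case. Combining the two sections gives the following theorem.

**Theorem 4.2**

1. *Let $N>n\ge3$. An outcome set with $\nu(R)=N$ exists for some $m$ if and only if $N\notin\{5,9\}$.*
2. *$\alpha(m,n)=0$ if and only if $n\le2$, or $m<n$, or $m=n\in\{4,8\}$.*
3. *If $m\ge n\ge3$, then*
$$\Big\lfloor\frac{m-n}2\Big\rfloor\le\alpha(m,n)\le m-n+1.$$
*The first inequality is strict when $\lfloor(m+n)/2\rfloor\notin\{4,8\}$.*
4. *If $3\le n\le m<2n$, $m\notin\{4,8\}$ and $m-n<\rho(m+1)$, then $\alpha(m,n)=m-n+1$.*

*Proof* The sets in Corollary 3.1 are semialgebraic. Assertion (1) follows from that corollary and Theorem 4.1(2).

(2) In the listed cases $\alpha(m,n)=0$ by Theorem 4.1. For $m=n\in\{4,8\}$ this uses parts (2) and (3) of that theorem together. In every other case $m\ge n\ge3$. If $n\notin\{4,8\}$, apply Corollary 3.1 with $k=1$. If $n\in\{4,8\}$ and $m\ge n+1$, apply it with $k=2$. Condition (2) of Lemma 3.1 then holds because $n+2$ is even.

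(3) The upper bound is Theorem 4.1(3). The number $k=\lfloor(m-n)/2\rfloor+1$ satisfies condition (1) of Lemma 3.1, and $n+k=\lfloor(m+n)/2\rfloor+1$. If $n+k\notin\{5,9\}$, Corollary 3.1 gives $\alpha(m,n)\ge k$. Otherwise use $k-1$ in place of $k$; there is nothing to prove if $k=1$.

(4) The number $k=m-n+1$ satisfies condition (2) of Lemma 3.1, and $n+k=m+1\notin\{5,9\}$. So Corollary 3.1 attains the upper bound in (3). ∎

**Remark** Example (2) is the case $k=1$, $A=1$, $\xi=x_1$, $B=(x_2,\dots,x_n)^{\mathsf T}$ of (4). Theorems 3.1 and 4.1 show that its variable $z$ can be eliminated exactly when $n\in\{1,2,4,8\}$.

For general $m\ge n\ge3$, the bounds in Theorem 4.2(3) differ by a factor of about two. We do not know the exact growth rate of $\alpha(m,3)$.
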